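# Deciding the Data Complexity of Connected Linear Monadic Datalog Queries with LTL Operators: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artale, Gnatenko, Ryzhikov and Zakharyaschev proved that answering a connected linear monadic datalog query with the operators ○/○⁻ (next/previous moment) is, for data complexity, in AC⁰, in ACC⁰∖AC⁰, NC¹-complete or L-hard. They also showed that recognising the last case is PSpace-complete and that the other three can be recognised in ExpSpace. We give a simpler proof, in which one finite monoid with elements of polynomial size replaces their automata constructions. The proof also lowers ExpSpace to PSpace. As in the original, the results on recognising the cases presuppose that the cases are distinct, that is, ACC⁰ ≠ NC¹ ≠ L. We end with a shortened version of their undecidability argument for queries with ◇ (sometime in the future).

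## 1 Introduction

We revisit $\mathit{datalog}^{\bigcirc}_{lm}$, the language of linear monadic datalog queries whose body atoms may be shifted in time by the LTL operators ○ and ○⁻. Such queries are evaluated over timestamped facts, and their recursion can run both through time and from object to object.

**Example 1.** A parcel can wait overnight at a depot with free storage, or travel overnight by van. The following program finds the depots and days from which it can reach a collection point:

$$
\begin{aligned}
\mathit{Deliv}(X)&\leftarrow \mathit{Collect}(X),\\
\mathit{Deliv}(X)&\leftarrow \mathit{Storage}(X)\wedge\bigcirc \mathit{Deliv}(X),\\
\mathit{Deliv}(X)&\leftarrow \mathit{van}(X,Y)\wedge\bigcirc \mathit{Deliv}(Y).
\end{aligned}
$$

The third rule expresses reachability and makes the query NL-complete. Without it, the query says "*Storage* until *Collect*" about a single timeline, and is in AC⁰. ⊣

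The problem is to determine the data complexity of a given query. For plain linear monadic datalog, boundedness was shown to be decidable by Cosmadakis et al. [4] and to be in PSpace by van der Meyden [8]. Purely temporal queries define regular languages, which are in AC⁰, in ACC⁰∖AC⁰ or NC¹-complete [2, 3, 12]. Kurucz et al. [7] determined the cost of telling these cases apart.

Artale et al. [1, Theorem 13] combined the two dimensions, and theirs is the only proof of the combined classification that we know of. It encodes databases by well-formed words and builds two automata. The first is obtained from a two-way automaton and recognises the expansions of the query, up to redundant material. The second recognises the words on which the query fails, by guessing truncated models and using LTL satisfiability to check that they extend to infinite ones.

We prove the following.

- Every connected $\mathit{datalog}^{\bigcirc}_{lm}$-query is in NL, and is in AC⁰, in ACC⁰∖AC⁰, NC¹-complete or L-hard. A case that applies can be found in polynomial space.
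- If ACC⁰ ≠ NC¹ ≠ L, each case can be recognised in PSpace. Moreover, L-hardness, membership in AC⁰ and membership in ACC⁰ are PSpace-complete properties.

This is the whole of [1, Theorem 13], with PSpace in place of ExpSpace. The assumption is not displayed in that theorem, but its proof needs it, for example to equate L-hardness with vertical unboundedness.

Two changes simplify the argument. First, we read each timeline outwards in both directions at once, so that *every* word describes a database. Second, we use linearity: a derivation is a path, so a part of a database can be summarised by recording which vertices near its boundary reach which others. These summaries have polynomial size and form a monoid, from which all the decision procedures follow. We need no expansions, two-way automata, guessed models or LTL satisfiability tests.

Several ideas are borrowed. From [1] we take horizontal and vertical rules, the plan of describing databases by words, vertical boundedness, and the outlines of the reductions in Sections 4 and 5. The locality of connected rules was exploited in [4]. Our summaries adapt Shepherdson's crossing tables [11], whose two-sided version is used in [7] to test algebraic properties in polynomial space. Gluing structures along ports is standard; see [5].

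Section 2 fixes notation, Section 3 constructs the monoid, and Section 4 proves the classification. Section 5, which is independent of Sections 3 and 4, treats the operator ◇. A few routine proofs are given in the appendices.

## 2 Preliminaries

A *temporal database* $\mathcal D$ is a finite set of facts $R(\bar d)@t$, where $\bar d$ is a tuple of objects and $t\in\mathbb Z$, together with an interval $\mathrm{tem}(\mathcal D)=[l,r]$ containing all the timestamps. It is presented slice by slice, so time is written in unary. A *homomorphism* maps objects to objects and adds a constant to all timestamps, sending facts to facts.

Circuit classes are uniform, and reductions are AC⁰ Turing reductions. We use freely the fact that first-order definitions, with arithmetic on input positions, can be evaluated in AC⁰ [6].

### 2.1 Queries and Derivations

A *program* $\pi$ is a finite set of rules

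$$C(X)\leftarrow \bigcirc^{k_1}R_1(\bar U_1)\wedge\dots\wedge\bigcirc^{k_s}R_s(\bar U_s),$$

where $X$ occurs in the body and the $k_i\in\mathbb Z$ are written in unary. A *match* of the body at time $t$ assigns objects to its variables so that each $R_i(\bar U_i)$ holds at $t+k_i$. Predicates occurring in heads are *IDBs*, and the others are *EDBs*. Databases contain only EDBs.

We assume that every body is *linear* and *connected*: it has at most one IDB atom, and its variables form a connected graph when those sharing an atom are joined. Connected bodies have no nullary atoms. Such an atom would link all objects, as in the disconnected program of [1, Example 19], and the locality arguments of [1] need the same convention.

A *query* is a pair $(\pi,G)$ with $G$ an IDB. *Answering* it means deciding, given $\mathcal D$, $d$ and $t\in\mathrm{tem}(\mathcal D)$, whether $G(d)$ holds at $t$ in the least model of $\pi$ and $\mathcal D$ over $\mathbb Z$.

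An IDB atom $\bigcirc^kC(Y)$ can be replaced by a fresh IDB defined by a chain of $|k|$ rules. So, at polynomial cost, we assume that each rule is of one of three kinds:

- a *shift* rule $C(X)\leftarrow\bigcirc^kC'(X)$ with $k\in\{-1,0,1\}$;
- a *horizontal* rule $C(X)\leftarrow B\wedge C'(X)$ or $C(X)\leftarrow B$;
- a *vertical* rule $C(X)\leftarrow B\wedge C'(Y)$ with $Y\ne X$.

Here $B$ is a non-empty connected conjunction of shifted EDB atoms. It contains $X$ and, in the vertical case, $Y$. We call $B$, with these variables distinguished, a *horizontal* or *vertical body*. Throughout, $n$ is the size of $\pi$. It bounds the numbers of rules, IDBs and variables, and all the $|k_i|$.

The *derivation graph* $\Gamma(\mathcal D)$ has vertices $C(d,t)$, for all IDBs $C$, objects $d$ and $t\in\mathbb Z$, and a sink $\top$. Each match of the EDB part of a rule gives an edge from the head to the IDB atom of the body, or to $\top$ if there is no such atom. Then $G(d)$ holds at $t$ iff there is a path from $G(d,t)$ to $\top$, which we call a *derivation*. Homomorphisms preserve derivations. If $d$ occurs in no fact, the answer is negative.

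The next lemma uses the usual hill-cutting argument for one-counter automata [13], also employed in [1]. It is proved in Appendix A.

**Lemma 2.** *For each object $e$, let $I_e$ be an interval containing the timestamps of all facts that mention $e$, and let $t\in I_d$. A shortest derivation of $G(d,t)$ visits only vertices $C(e,s)$ with $s$ within $n^2+n$ of $I_e$.*

Taking $I_e=\mathrm{tem}(\mathcal D)$ turns query answering into reachability in a graph of polynomial size. Hence every query is in NL.

### 2.2 Regular Languages

We use the following classical theorem, on which [1] also relies.

**Theorem 3** ([2, 3]; see [12])**.** *Let $K\subseteq\Omega^*$ be a regular language with syntactic morphism $\eta\colon\Omega^*\to S$. Then $K$ is in AC⁰ iff none of the sets $\eta(\Omega^j)$ contains a non-trivial group. If all groups in $S$ are solvable, then $K$ is in ACC⁰. Otherwise, $K$ is NC¹-complete.*

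## 3 Algebraic Tools for Queries with ○

Fix a query $(\pi,G)$, and let $H$ and $V$ be its sets of horizontal and vertical bodies.

### 3.1 Words as Databases

To *place* a body $B\in H$ at $(d,t)$ is to add the facts that give $B$ a match at time $t$, with $X\mapsto d$ and with fresh *auxiliary* objects for the other variables. Placing $B\in V$ at $(d,e,t)$ is the same, except that $Y\mapsto e$. Let

$$\Omega=V\cup\big(2^H\times2^H\times\{-,\bullet,+\}\big).$$

A word $w\in\Omega^*$ is a list of instructions for building a database $\mathcal D_w$. We keep a *current object* $d$ and three *cursors* $t_-\le t_\bullet\le t_+$. Initially there are no facts, $d$ is an object called the *root*, and all cursors are $0$.

- A *horizontal letter* $(\alpha,\beta,\mu)$ places the bodies in $\alpha$ at $(d,t_-)$ and those in $\beta$ at $(d,t_+)$. It then sets $t_\bullet:=t_\mu$, and finally decrements $t_-$ and increments $t_+$.
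- A *vertical letter* $B\in V$ creates an object $e$ and places $B$ at $(d,e,t_\bullet)$. It then makes $e$ current and resets $t_-$ and $t_+$ to $t_\bullet$.

Thus the outer cursors sweep the timeline of $d$, while $t_\bullet$ marks the moment at which we leave it. The objects that are current at some stage are called *main*. Define

$$\mathit{Acc}=\{w\in\Omega^*\mid G(\mathit{root},0)\text{ has a derivation in }\mathcal D_w\}.$$

Since $\mathcal D_w\subseteq\mathcal D_{ww'}$, every extension of a word in $\mathit{Acc}$ is in $\mathit{Acc}$.

**Example 4.** For the program of Example 1, the word

$$(\emptyset,\{\mathit{Storage}\},\bullet)\ (\emptyset,\emptyset,+)\ \mathit{van}\ (\emptyset,\emptyset,\bullet)\ (\emptyset,\{\mathit{Collect}\},\bullet)$$

builds the facts $\mathit{Storage}(d_0)@0$, $\mathit{van}(d_0,d_1)@1$ and $\mathit{Collect}(d_1)@2$. It belongs to $\mathit{Acc}$. ⊣

### 3.2 Pieces

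We first treat time as an ordinary relation. The *grid* of $\mathcal D$ is the relational structure whose elements are the *points* $(d,t)$, with $t\in\mathbb Z$. It has the facts $\mathit{Succ}((d,t),(d,t+1))$ and, for each $R(d_1,\dots,d_j)@t$ in $\mathcal D$, the fact $R((d_1,t),\dots,(d_j,t))$.

Translate $\pi$ into plain datalog as follows. In each rule, replace every variable $U$ by a $\mathit{Succ}$-path $U_{-n},\dots,U_n$, every atom $\bigcirc^kR(U,\dots,U')$ by $R(U_k,\dots,U'_k)$, and the head by $C(X_0)$. The new bodies are connected and have at most $\rho=n(2n+1)$ variables. For any structure $A$ in this signature, let $\Gamma(A)$ be the derivation graph of the new program, with vertices $C(a)$, for $a\in A$, and $\top$. In a grid, connectedness forces all the $U_0$ of a rule to be matched at the same moment. So the grid of $\mathcal D$ has derivation graph $\Gamma(\mathcal D)$.

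Let $m=n^2+3n$. A *window* is a $\mathit{Succ}$-path indexed by $[-m,m]$. A *piece* is a finite structure with an *input* and an *output* tuple, each of length $3(2m+1)$, possibly with repetitions. The elements of these tuples are its *ports*. The product $AB$ of two pieces is their disjoint union with the output of $A$ identified componentwise with the input of $B$. It has the input of $A$ and the output of $B$. The product is associative up to isomorphism.

Each letter $a$ gives a piece $P(a)$. Start from three disjoint windows $W_-,W_\bullet,W_+$, which form the input. To place a body on a window, assign that window to $X$ and a fresh window to each other variable, and turn each atom $\bigcirc^kR(\bar U)$ into an $R$-fact on the $k$-th elements of the windows of $\bar U$.

- For $a=(\alpha,\beta,\mu)$, place the bodies in $\alpha$ on $W_-$ and those in $\beta$ on $W_+$. Prolong $W_-$ by one point to the left and $W_+$ by one point to the right. The output consists of $W_-$ moved one step left, the unmoved $W_\mu$, and $W_+$ moved one step right.
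- For $a\in V$, place $a$ on $W_\bullet$. The output is the window of $Y$, taken three times.

Put $P(a_1\dots a_j)=P(a_1)\cdots P(a_j)$, and let $P(\varepsilon)$ be three disjoint windows serving as both input and output. Let $P_0$ be a single window with centre $o$, taken three times as both input and output.

**Lemma 5.** *A word $w$ is in $\mathit{Acc}$ iff $\top$ is reachable from $G(o)$ in $\Gamma(P_0P(w))$.*

*Proof.* For a main object $e$ of $\mathcal D_w$, let $J_e$ be the last value of $[t_-,t_+]$ while $e$ was current. For an auxiliary $e$, let $J_e$ consist of the moment at which its body was placed. All facts mentioning $e$ have timestamps within $n$ of $J_e$.

The pieces imitate the instructions. So, by induction on $w$, the piece $P_0P(w)$ is the substructure of the grid of $\mathcal D_w$ on the points $(e,s)$ with $s$ within $m$ of $J_e$. Here $o=(\mathit{root},0)$, and the output windows are centred at the three cursors on the current object. This gives $(\Leftarrow)$.

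For $(\Rightarrow)$, apply Lemma 2 with $I_e$ equal to $J_e$ widened by $n$. A shortest derivation applies a rule involving $e$ only at moments within $n^2+2n$ of $J_e$. The translated rule looks at most $n$ steps further, so its match lies in $P_0P(w)$. ∎

### 3.3 Types

Distances in a structure are measured in its Gaifman graph. For a piece $A$, let $N(A)$ be the piece induced by the elements within distance $\rho$ of a port. The *type* of $A$ consists of

- the piece $N(A)$, and
- the reachability relation of the *whole* graph $\Gamma(A)$, restricted to $\top$ and the vertices $C(a)$ with $a\in N(A)$.

We identify isomorphic types and represent each by its lexicographically least encoding, which can be found in polynomial space.

**Lemma 6.** *The type of $AB$ is determined by the types of $A$ and $B$, and can be computed from them and $\pi$ in polynomial space.*

*Proof.* Let $Z$ be the set of elements of $AB$ that come from ports of $A$ or $B$, and let $N=N(A)N(B)$. A path in $AB$ can pass between $A$ and $B$ only through $Z$. Hence $N$ is exactly the substructure of $AB$ within distance $\rho$ of $Z$. In particular, $N(AB)$ can be read off $N$.

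Rule bodies are connected and have at most $\rho$ variables. So a match in $AB$ that meets $Z$ lies in $N$, while a match that avoids $Z$ is a match in $A$ or in $B$.

Call $\top$ and the vertices $C(a)$ with $a\in N$ *visible*. Take a path in $\Gamma(AB)$ between visible vertices, and cut it at every visible vertex. If a segment uses a match meeting $Z$, both ends of that edge are visible, so the segment is a single edge of $\Gamma(N)$. Otherwise, all its matches avoid $Z$. Consecutive matches share an element, so they all lie in $A$ or all lie in $B$. The type of that piece then records the segment.

Therefore reachability between visible vertices is the reflexive transitive closure of the two recorded relations and the edges of $\Gamma(N)$. The edges of $\Gamma(N)$ are found by trying all assignments. ∎

**Lemma 7.** *The types of the pieces $P(u)$, for $u\in\Omega^*$, have size polynomial in $n$.*

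*Proof.* After $x=(\emptyset,\emptyset,\bullet)^{2m+1}$, the three output windows are disjoint. So $P(u)$ embeds in $P_0P(xu)$, and hence in the grid of $\mathcal D_{xu}$, with its ports on main objects. It suffices to bound the ball of radius $\rho$ around a point $(d,t)$ of this grid with $d$ main.

The main objects form a chain. Each placed body touches one of them or two consecutive ones, and each auxiliary object belongs to a single placed body. One step in the grid changes time by at most $1$. So the ball lies within the times $[t-\rho,t+\rho]$. It meets only the at most $2\rho+1$ main objects nearest to $d$, and the bodies placed on them at times within $\rho+n$ of $t$. At most $2n+2$ bodies are placed per main object and moment. Thus the ball has polynomially many points and facts. ∎

Let $\tau(u)$ be the type of $P(u)$, and let $T=\tau(\Omega^*)$. By Lemma 6, $T$ is a monoid and $\tau$ is a morphism. By Lemmas 5 and 6, whether $u\in\mathit{Acc}$ can be read off the product of the type of $P_0$ with $\tau(u)$. The pieces of single letters have polynomial size, so their types can be computed by exhaustive search. We have proved:

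**Corollary 8.** *There are a finite monoid $T$, a surjective morphism $\tau\colon\Omega^*\to T$ and a set $F\subseteq T$ with $\mathit{Acc}=\tau^{-1}(F)$. The elements of $T$ are strings of length polynomial in $n$. Images of letters, products and membership in $F$ can be computed in space polynomial in $n$.*

In particular, $\mathit{Acc}$ is regular.

## 4 Classifying Connected Linear Queries with ○

**Theorem 9.**
*(i) Every connected $\mathit{datalog}^{\bigcirc}_{lm}$-query is in NL, and is in AC⁰, in ACC⁰∖AC⁰, NC¹-complete or L-hard.*

*(ii) Given a query, one of these four cases that applies to it can be found in polynomial space.*

*(iii) If ACC⁰ ≠ NC¹ ≠ L, each of the four cases can be recognised in PSpace, and it is PSpace-complete to check L-hardness, membership in AC⁰ and membership in ACC⁰.*

Let $w|_k$ be the longest prefix of $w$ with at most $k$ vertical letters. Following [1], call the query *vertically bounded* if there is a $k$ such that $w\in\mathit{Acc}$ implies $w|_k\in\mathit{Acc}$.

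**Lemma 10.** *The query is vertically unbounded iff there are words $x,y,z$, with $x$ and $y$ ending in vertical letters, such that*

$$\tau(xy)=\tau(x),\qquad x\notin\mathit{Acc},\qquad xz\in\mathit{Acc}.\tag{1}$$

*This can be checked in PSpace.*

*Proof.* Condition (1) implies

$$xy^j\notin\mathit{Acc}\quad\text{and}\quad xy^jz\in\mathit{Acc},\qquad\text{for all }j\ge0.\tag{2}$$

As $(xy^kz)|_k$ is a prefix of $xy^k$, no $k$ is a bound.

Conversely, let $k=|T|+1$, and take $w\in\mathit{Acc}$ with $w|_k\notin\mathit{Acc}$. Among the prefixes of $w$ ending at its first $k$ vertical letters, two have the same type. Call them $x$ and $xy$, and write $w=xyz$. Then (1) holds.

To check (1), guess the three words letter by letter, storing only their types, and apply Savitch's theorem. ∎

In the unbounded case, copies of $\mathcal D_y$ can serve as the edges of a graph.

**Lemma 11.** *A vertically unbounded query is L-hard.*

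*Proof.* Take $x,y,z$ satisfying (1). After a word $u$ ending in a vertical letter, the three cursors have a common value $\delta_u$. Call the current object the *exit* of $\mathcal D_u$. Then $\mathcal D_{uv}$ is the union of $\mathcal D_u$ and a copy of $\mathcal D_v$, shifted by $\delta_u$, whose root is that exit.

We reduce from undirected reachability. This is L-hard, since a deterministic logspace machine accepts iff its initial and accepting configurations are connected in the undirected configuration graph. Take a graph with $q$ vertices, a loop at each, and two designated vertices $s$ and $p$. Form a database from the following copies, which share only the objects named:

- $\mathcal D_x$, with exit $(s,0)$;
- for each $i<q$ and each ordered pair $(v,v')$ of adjacent vertices, $\mathcal D_y$ shifted by $\delta_x+i\delta_y$, with root $(v,i)$ and exit $(v',i+1)$;
- $\mathcal D_z$ shifted by $\delta_x+q\delta_y$, with root $(p,q)$.

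This can be done in AC⁰. Ask whether $G$ holds at the root of $\mathcal D_x$ at time $0$.

If $s$ and $p$ are connected, they are joined by a walk of length exactly $q$. Then $\mathcal D_{xy^qz}$ maps homomorphically into our database, and the answer is positive by (2).

Otherwise, consider $\mathcal D_x$ together with the copies of $\mathcal D_y$ over the component of $s$. This part shares no object with the rest, so a derivation from the root stays within it, because rules are connected. Forgetting the names of graph vertices maps it homomorphically to $\mathcal D_{xy^q}$. The answer is negative by (2). ∎

In the bounded case, polynomially many words account for all derivations.

**Lemma 12.** *If the query is vertically bounded, then answering it and deciding $\mathit{Acc}$ are reducible to each other.*

*Proof.* Let $k$ be a bound. To decide whether $w\in\mathit{Acc}$, ask the query on $\mathcal D_{w|_k}$. This database is computable in AC⁰. Indeed, first locate the first $k+1$ vertical letters of $w$. In each block of horizontal letters, letter number $j=0,1,\dots$ acts at distance $j$ from the initial value of the cursors, and the final $t_\bullet$ is set by the last letter with $\mu\ne\bullet$, if any. So each timestamp is a sum of boundedly many differences of positions and a constant.

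For the other reduction, take an instance $\mathcal D,d_0,t_0$ with $\mathrm{tem}(\mathcal D)=[l,r]$. Every match of a body in $H\cup V$ is at a time in $[l-n,r+n]$. A *route* of length $h$ is a sequence $\sigma=(B_1,d_1,t_1),\dots,(B_h,d_h,t_h)$ such that $B_i\in V$ has a match at $t_i$ with $X\mapsto d_{i-1}$ and $Y\mapsto d_i$. Define

$$w_\sigma=u_0B_1u_1\dots B_hu_h,$$

where $u_i$ consists of letters $(\alpha_j,\beta_j,\mu_j)$ for $j=0,\dots,r-l+2n$:

- $\alpha_j$ and $\beta_j$ contain all horizontal bodies that have a match with $X\mapsto d_i$ at $t_i-j$ and at $t_i+j$, respectively;
- $\mu_j$ is $-$ or $+$ if $i<h$, $j>0$ and $t_{i+1}$ equals $t_i-j$ or $t_i+j$, respectively, and is $\bullet$ otherwise.

We claim that $G(d_0,t_0)$ has a derivation iff $w_\sigma\in\mathit{Acc}$ for some route $\sigma$ of length at most $k$.

$(\Leftarrow)$ There is a homomorphism from $\mathcal D_{w_\sigma}$ to $\mathcal D$. It adds $t_0$ to timestamps, sends the $i$-th main object to $d_i$, and sends auxiliary objects to witnesses of the matches.

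$(\Rightarrow)$ The applications of vertical rules in a derivation form a route $\sigma$. Between two of them the derivation stays at one object $d_i$, and every horizontal body it uses there has been placed on the $i$-th main object of $\mathcal D_{w_\sigma}$ at the corresponding time. Shift rules need no facts. So the derivation can be repeated in $\mathcal D_{w_\sigma}$, which gives $w_\sigma\in\mathit{Acc}$ and hence $w_\sigma|_k\in\mathit{Acc}$. Let $\sigma'$ be $\sigma$ truncated to at most $k$ steps. The words $w_\sigma|_k$ and $w_{\sigma'}$ differ only in the components $\mu_j$ of the last block, so they build the same database. Thus $w_{\sigma'}\in\mathit{Acc}$.

There are polynomially many routes of length at most $k$, and each $w_\sigma$ is first-order definable from the instance and $\sigma$. So the claim provides the reduction. ∎

The last two lemmas are proved in Appendix B. The first holds because Corollary 8 lets us compute in the syntactic monoid without writing it down.

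**Lemma 13.** *Given a query, the algebraic conditions of Theorem 3 for $K=\mathit{Acc}$ can be checked in PSpace.*

**Lemma 14.** *It is PSpace-hard to distinguish queries in AC⁰ from L-hard ones, even without temporal operators.*

*Proof of Theorem 9.* The NL bound was noted after Lemma 2. Test vertical boundedness by Lemma 10. An unbounded query is L-hard by Lemma 11. A bounded one has the same complexity as the regular language $\mathit{Acc}$, by Lemma 12. So Theorem 3 places it in one of the other three cases, and Lemma 13 tells us which. This proves (i) and (ii).

If ACC⁰ ≠ NC¹ ≠ L, the four cases exclude one another. The upper bounds in (iii) then follow from (ii), and the lower bounds from Lemma 14. ∎

## 5 Undecidability in the Presence of ◇

Now let body atoms be prefixed by ◇ instead of ○, where $\Diamond\varphi$ holds at $t$ if $\varphi$ holds at some $t'>t$. The following is [1, Theorem 5]. We use the same encoding of counters as [1], but omit its separate transition relation and its rules for representation violations.

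**Theorem 15.** *For connected linear monadic queries with ◇, membership in AC⁰ and L-hardness are undecidable. So are membership in ACC⁰ and in NC¹, provided that NC¹ ≠ NL.*

Let $M$ be a deterministic two-counter machine. A transition $(s,\alpha_1,\alpha_2)\mapsto(s',\varepsilon_1,\varepsilon_2)$ applies in state $s$ when the counters have signs $\alpha_c\in\{0,+\}$, and adds $\varepsilon_c\in\{-1,0,1\}$ to counter $c$. The machine starts in state $s_0$ with zero counters, and we may assume that $s_0$ has no transition for other signs.

We use binary EDBs $U_1,U_2$, a unary EDB $\mathit{End}$, and an IDB $S$ for each state $s$. First define $\mathit{Err}_c^\varepsilon(Y)$ to hold at $t$ iff there are facts $U_c(X,Y)@t'$ and $U_c(Y,Z)@t''$ with $t',t''\ge t$ and $t''-t'\neq\varepsilon$. This is achieved by rules with head $\mathit{Err}_c^\varepsilon(Y)$ and the following bodies:

- $\Diamond\mathit{Err}_c^\varepsilon(Y)$;
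- $U_c(X,Y)\wedge U_c(Y,Z)$, if $\varepsilon\ne0$;
- $U_c(X,Y)\wedge\Diamond^jU_c(Y,Z)$, where $j=2$ if $\varepsilon=1$, and $j=1$ otherwise;
- $\Diamond^jU_c(X,Y)\wedge U_c(Y,Z)$, where $j=2$ if $\varepsilon=-1$, and $j=1$ otherwise.

For each transition, let $\mathit{Step}=\Diamond^{\alpha_1}U_1(X,Y)\wedge\Diamond^{\alpha_2}U_2(X,Y)$, where $\Diamond^0$ is empty and $\Diamond^+$ is $\Diamond$. Add the rules

$$S(X)\leftarrow\mathit{Step}\wedge S'(Y),\qquad S(X)\leftarrow\mathit{Step}\wedge\mathit{Err}_c^{\varepsilon_c}(Y)\quad(c=1,2).$$

Finally, add $S(X)\leftarrow\mathit{End}(X)$ for every state. Call this program $\pi_M$.

**Lemma 16.** *If $M$ halts, then $(\pi_M,S_0)$ is in AC⁰. Otherwise, it is NL-hard.*

The proof is in Appendix C. Theorem 15 follows, because halting is undecidable [10] and L ⊄ AC⁰.

## 6 Conclusions and Future Work

The classification of connected linear queries with ○/○⁻ comes down to one gluing lemma. Connectedness confines the interaction of two pieces to a small neighbourhood, and linearity reduces what must be remembered there to a binary relation. Two questions remain.

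1. Can the method classify non-linear queries, as asked in [1]? Derivations are then trees, so types would have to record more than reachability.
2. Is every vertically unbounded query either in L or NL-complete, and can the two possibilities be told apart effectively?

## A Proofs for Section 2

*Proof of Lemma 2.* Let $h=\max I_e+n$, and suppose that a shortest derivation visits $C(e,s)$ with $s>h+n^2$. The case of times below $I_e$ is symmetric.

Only shift rules involve $e$ at times above $h$. So this vertex lies on a segment of shift edges that starts and ends at times at most $h$. For each $j\in[h,h+n^2]$, let $p_j$ be the part of this segment from its last visit to time $j$ before the vertex to its first visit to time $j$ after it.

There are at most $n^2$ pairs of IDBs. So for some $j<j'$, the paths $p_j$ and $p_{j'}$ begin with the same IDB and end with the same IDB. Shift rules apply at all times, so we can replace $p_j$ by $p_{j'}$ moved back by $j'-j$. This shortens the derivation, a contradiction. ∎

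## B Proofs for Section 4

*Proof of Lemma 13.* Membership of a string in $T$ is checked by guessing a word letter by letter. The syntactic monoid $S$ is the quotient of $T$ that identifies $s$ and $s'$ when $asb\in F\Leftrightarrow as'b\in F$ for all $a,b\in T$. So we can enumerate, compare and multiply elements of $S$ in polynomial space.

Some $\eta(\Omega^i)$ contains a non-trivial group iff there are words $u,v$ of equal length such that $g=\eta(u)$ and $e=\eta(v)$ satisfy

$$g\ne e,\qquad ge=g,\qquad g^j=e\ \text{ for some }1\le j\le|S|.$$

Necessity is clear. For sufficiency, the elements $g^i=\eta(u^iv^{j-i})$, with $1\le i\le j$, form a non-trivial group inside $\eta(\Omega^{j|u|})$. The condition is checked by guessing $u$ and $v$ in parallel.

Every group in $S$ with identity $e$ is contained in the maximal group

$$H_0=\{g\in S\mid ge=g\text{ and }g^j=e\text{ for some }j\ge1\},$$

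membership in which is in PSpace. Let $H_{i+1}$ be the commutator subgroup of $H_i$. Each proper step at least halves the order, so $H_0$ is solvable iff $H_b=\{e\}$ for a polynomial bound $b\ge\log_2|T|$.

An element is in $H_{i+1}$ iff it can be reached from $e$ by repeatedly multiplying by commutators of elements of $H_i$. By Savitch's theorem, this test takes polynomial space apart from membership tests for $H_i$. The recursion has depth $b$, so the total space is polynomial. We run the test for every idempotent $e$. ∎

*Proof of Lemma 14.* We use an automaton for faulty computations, in the manner of [9]. Fix a deterministic polynomial-space Turing machine for a PSpace-complete language that halts exactly on the inputs it accepts.

Given an input, write the successive configurations as blocks of equal polynomial length $q\ge 2$, each starting with a separator. This gives a sequence $c_1c_2\dots$ whose first $q+1$ symbols are known and which obeys

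$$c_{i+q}=f(c_{i-1},c_i,c_{i+1})\qquad(i\ge2).$$

Here $f$ is a fixed partial function, undefined when $c_i$ carries a halting state. A word is *faulty* if it deviates from the known symbols or violates the recurrence. Arbitrarily long non-faulty words exist iff the machine does not halt.

An NFA of polynomial size accepts the words that are faulty or contain a new letter $\dagger$, by guessing the offending position. We may assume that it has a single final state, which loops on all letters, and that every state has an outgoing transition. Treat its states as IDBs and its letters as binary EDBs. For each transition from $Q$ to $Q'$ on $a$, take the rule

$$Q(X)\leftarrow a(X,Y)\wedge Q'(Y),$$

and also $Q(X)\leftarrow a(X,Y)$ if $Q'$ is final. The goal is the initial state. The query holds at $d$ iff some path from $d$ spells an accepted word.

If the machine halts, all words of some length $k$ are accepted. Only paths of length at most $k$ then matter, so the query is in AC⁰. Otherwise, regard each letter $a$ as the vertical letter $a(X,Y)$. For every $j$, the word $c_1\dots c_j\dagger$ is in $\mathit{Acc}$, while none of its proper prefixes is. So the query is vertically unbounded, and L-hard by Lemma 11. ∎

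## C Proofs for Section 5

*Proof of Lemma 16.* Let $\kappa_0,\kappa_1,\dots$ be the run of $M$.

Suppose that it halts after $k$ transitions. Take a derivation of $S_0(d_0,t)$ with the fewest applications of rules containing $\mathit{Step}$. Its $i$-th such application, counting from $0$, is for some state $s_i$ and uses facts $U_c(d_i,d_{i+1})@(t+a_{i,c})$ with $a_{i,c}\ge0$.

We show by induction that $(s_i,a_{i,1},a_{i,2})=\kappa_i$. For $i=0$, this is our assumption on $s_0$. If it holds for $i$, application $i$ uses the transition of $\kappa_i$, so $s_{i+1}$ is correct. If $a_{i+1,c}\neq a_{i,c}+\varepsilon_c$, then $\mathit{Err}_c^{\varepsilon_c}(d_{i+1})$ holds at $t$. The derivation could then have made application $i$ its last, contrary to minimality.

Hence at most $k$ applications are needed. The predicates $\mathit{Err}_c^\varepsilon$ are first-order definable, so the query is too, and it is in AC⁰.

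Now suppose that $M$ does not halt. Take a directed graph with $q$ vertices, a source $v_0$ and a target $p$. The objects are the pairs $(v,\kappa)$, where $v$ is a vertex and $\kappa$ is either a configuration with counters in $[0,q]$ or a dummy $\kappa_{-1}$ whose successor is $\kappa_0$. For every edge $(v,v')$ and every $\kappa$ with a successor $\kappa'$ in this range, add the facts

$$U_c((v,\kappa),(v',\kappa'))@a_c\qquad(c=1,2),$$

where $a_1,a_2$ are the counters of $\kappa'$. Add $\mathit{End}((p,\kappa))@0$ for all $\kappa$. This database is computable in AC⁰.

The facts entering $(v,\kappa)$ are at the counter values of $\kappa$, and those leaving it are at the counter values of its successor. By induction, a derivation from $S_0((v_0,\kappa_{-1}),0)$ therefore follows the run of $M$ along a path of the graph, and the $\mathit{Err}$ atoms available to it are false. It can end only with $\mathit{End}$, so $p$ is reachable from $v_0$. Conversely, a path from $v_0$ to $p$ of length less than $q$ yields a derivation. Thus directed reachability reduces to the query. ∎
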